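# Multiple robustness with countably many working models and no loss of pointwise rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multiply robust estimators of the average treatment effect are usually shown to be consistent when one of finitely many parametric working models is correct. We study countably many models of any dimension, under ignorability, strict overlap and finite outcome variance. Propensity models are arbitrary. Outcome models must restrict the two arms separately, contain a bounded function for each arm, and be stable under bounded reweighting of the covariates. We prove that one estimator is root-$n$ consistent whenever any one model is correct if and only if each model by itself admits a root-$n$ consistent estimator. The same holds for every rate $r_n\to0$ with $\sqrt n\,r_n$ nondecreasing. If each model has an efficient estimator, efficiency can be retained up to any prescribed tolerance. Counterexamples show that the separation of the arms cannot be dropped and that, for bounded outcomes, the tolerance cannot always be zero. The guarantees are pointwise in the data distribution, and the construction is not meant for computation.

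**KEYWORDS** Average treatment effect; Baire category; multiple robustness; placebo experiment; semiparametric efficiency

## 1. Introduction

Estimating a treatment effect from observational data requires adjustment for covariates, and the analyst rarely knows which model to adjust with. Let $T\in\{0,1\}$ be the treatment, $X\in\mathbb R^d$ the covariates, and $Y_1,Y_0$ the potential outcomes. We observe $n$ independent copies of $O=(X,T,Y)$, where $Y=Y_T$. Write $\pi(X)=\Pr(T=1\mid X)$ and $m^t(X)=E(Y\mid X,T=t)$. We assume ignorability, $(Y_1,Y_0)\perp\!\!\!\perp T\mid X$, and overlap. The average treatment effect (ATE) is then $\Delta=\mu_1-\mu_0$, with $\mu_t=E\{m^t(X)\}$.

Inverse probability weighting relies on a model for $\pi$, and outcome regression relies on a model for $(m^1,m^0)$. The augmented (AIPW) estimator of Robins et al. (1994) needs only one of the two. Han and Wang (2013) and Chan and Yam (2014) allowed several working models in missing data problems. For the ATE, Wang (2019) stated consistency when any one of finitely many parametric models is correct (Theorem 1 of that paper), asymptotic normality when a propensity model is correct (Theorem 2), and efficiency when a model of each kind is correct (Theorem 3).

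Consistency alone can be obtained with no model, by nonparametric regression (Stone 1977). What a correct model provides is a rate of convergence, which is otherwise unavailable (Ritov and Bickel 1990; Robins and Ritov 1997). We therefore ask whether this rate survives when the correct model is hidden in a list.

Existing answers concern models with additional structure. Hirshberg and Wager (2021), Wang and Shah (2024) and Gu et al. (2026) obtain root-$n$ rates when one designated nuisance function lies in a class of controlled complexity. Gu (2026) and Hu and Simchi-Levi (2026) determine minimax rates for two such classes in the partially linear model. The estimator there uses knowledge of the approximation errors, and the latter paper poses adaptation to libraries of learners as a question. Benkeser et al. (2017) and van der Laan et al. (2024) allow either nuisance fit to be inconsistent, under rate and further regularity conditions on the fits. Cui and Tchetgen Tchetgen (2024) select among finitely many learners by a pseudo-risk.

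This paper gives a necessary and sufficient condition that involves no smoothness, entropy or nuisance-rate assumption. As in Wang (2019), the distribution is fixed while $n\to\infty$. Under strict overlap and finite variance, and for the working models and rates defined in Section 2, we show the following.

1. A countable list of models admits a multiply robust estimator with rate $r_n$ exactly when each model separately admits that rate. No logarithmic factor is lost, and there are confidence intervals with length of the same order.
2. If each model has an efficient estimator, one correct model gives efficiency up to any fixed tolerance. For continuously parametrized models with root-$n$ fits, one correct model of either kind gives exact efficiency.
3. The first result fails for uncountable lists, and it fails for just two models if one of them links the two arms. For bounded outcomes, the tolerance in the second result cannot always be removed.

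The proof audits each candidate estimator on artificial data whose answer is known. Such placebo experiments have been used to choose estimators by Huber et al. (1993 [sic: 2013]) and Schuler et al. (2017), and Advani et al. (2019) showed that they can mislead. Our contribution is to run the audit over a dense family of placebos, diluted by one fixed placebo, and to show that this audit both transfers to the real data and is passed under a correct model. The Baire argument is modelled on the Banach–Steinhaus theorem. We also borrow the testing of closed hypotheses from Dembo and Peres (1994), and the intersection of median-based intervals from Devroye et al. (2016).

Section 2 constructs the estimator, and Section 3 states its properties. Section 4 gives the counterexamples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

Fix the outcome space $\mathcal Y$ to be either $[0,1]$ or $\mathbb R$. Let $\mathcal D$ be the set of laws $P$ of $O$ such that $Y\in\mathcal Y$, $EY^2<\infty$, and $\epsilon\le\pi(X)\le1-\epsilon$ almost surely for some unknown $\epsilon=\epsilon(P)>0$. An *estimator* is a sequence of Borel functions of the sample and of independent auxiliary randomness. A *rate* is a sequence $r_n\to0$ with $\sqrt n\,r_n$ nondecreasing, normalized by $r_1=1$. The main example is $r_n=n^{-1/2}$.

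We allow two kinds of working model.

* A *propensity model* is any set of laws of $(X,T)$. It is correct at $P$, for both arms, if it contains the law of $(X,T)$ under $P$.
* An *outcome model* is a triple $(\mathcal G,\mathcal F^1,\mathcal F^0)$. Each $\mathcal F^t$ is any set of Borel functions $\mathbb R^d\to\mathcal Y$ that contains a bounded function. The set $\mathcal G$ of covariate laws must be stable under multiplication by densities bounded away from zero and infinity. The model is correct for arm $t$ if $P_X\in\mathcal G$ and $m^t$ agrees almost surely with a member of $\mathcal F^t$. It is correct if this holds for both arms.

One may take $\mathcal G$ to contain all laws, or use it to impose moment or bounded-density conditions. A model is *estimable at rate $r$* if some estimator $S$ satisfies $S_n-\Delta=O_P(r_n)$ at every $P\in\mathcal D$ at which the model is correct.

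Let $\mathcal W_1,\mathcal W_2,\ldots$ be working models that are estimable at rate $r$, by estimators $S_1,S_2,\ldots$. Nothing is assumed about $S_j$ when $\mathcal W_j$ is wrong.

**Step 1: reduction to one arm.** Replace each $Y$ by $\lfloor Y+U\rfloor$, with $U$ independent and uniform on $(0,1)$. This preserves $\pi$, $m^t$, $\Delta$ and membership in $\mathcal D$. We may thus assume in this section that $Y$ is integer valued.

Fix $t$ and put $R=1(T=t)$. For model $j$, let $f=0$ if it is a propensity model, and let $f$ be a bounded member of $\mathcal F^{1-t}$ otherwise. Apply $S_j$ to the data $(X,T,RY+(1-R)f(X))$, multiply by $2t-1$, and add the sample mean of $f(X)$. The result $S_j^t$ depends only on the records $(X,R,RY)$. It estimates $\mu_t$ at rate $r$ whenever $\mathcal W_j$ is correct for arm $t$.

A *full record* is either a triple $(X,R,Y^*)$ or a blank $\dagger$, for which we set $Y^*=0$. Suppose that $N'$ of $N$ full records are not blank. Define
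$$A_{j,N}=(N'/N)\,S^t_{j,N'},$$
where $S^t_{j,N'}$ sees only $(X,R,RY^*)$ for the nonblank records. Put $A_{j,N}=0$ if $N'=0$. For independent full records with law $H$, let $\bar Y^*_N$ be the mean of all $N$ values of $Y^*$, and set
$$e_{j,C,N}(H)=\Pr\nolimits_H\{|A_{j,N}-\bar Y^*_N|>Cr_N\}.$$

**Step 2: placebo experiments.** Let $\mathfrak A$ be the countable algebra generated by the rational rectangles in $\mathbb R^d$. Call a function *simple* if it takes finitely many values, each on a set in $\mathfrak A$. A *placebo* $\kappa$ is a random map from an observation to a full record, and $\kappa P$ is the law of its output. For each integer $b\ge3$ we use the following countable families.

* *For a propensity model*, keep $(X,R)$ and draw $Y^*$ from $q(\cdot\mid X)$. Here $x\mapsto q(\cdot\mid x)$ is simple, and its values are finitely supported laws on $\mathcal Y\cap\mathbb Z$ with rational masses. The placebo is *admissible* at $P$ if $E_{\kappa P}(Y^{*2})<b^2$. Put $\lambda=1$.
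* *For an outcome model*, output $\dagger$ if $R=0$. If $R=1$, output $(X,1,Y)$ with probability $u(X)$, $(X,0,Y)$ with probability $v(X)$, and $\dagger$ otherwise. Here $(u,v)$ is simple, with rational values in
$$\Theta_b=\{(u,v):1/b\le u+v\le1,\ \ 1/b\le u/(u+v)\le1-1/b\}.$$
All these placebos are admissible. Put $\lambda=1/b$.

In both cases the analyst knows every $Y^*$, including those hidden from $A_{j,N}$.

**Step 3: certificates.** A *certificate* is a tuple $(j,b,\kappa_0,\delta,C)$, where $\kappa_0$ is a placebo from the family for $\mathcal W_j$ and $b$, $\delta\in(0,1)$ is rational, and $C$ is a positive integer. Enumerate the certificates by $k=1,2,\ldots$. Let $F_k$ be the set of laws $P$ that satisfy
$$1/b\le\pi(X)\le1-1/b\ \text{ a.s.},\qquad E(RY^2)\le b,\tag{1}$$
and, for every $N\ge1$ and every placebo $\kappa$ in that family that is admissible at $P$,
$$e_{j,C,N}\{(1-\delta)\kappa_0P+\delta\kappa P\}\le1/8.\tag{2}$$
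Neither condition involves an unobserved outcome. Lemmas 1 and 3 give a test of $P\in F_k$ whose error probability tends to zero at every $P$.

**Step 4: the estimator attached to a certificate.** Take a block of $N$ observations. Independently for each one, apply $\kappa_0$ with probability $1-\delta$, keep the real record $(X,R,RY)$ with probability $\delta\lambda$, and output $\dagger$ otherwise. Compute $A_{j,N}$ from the result, and put
$$V_N=\frac1{\delta\lambda}\Big(A_{j,N}-\frac1N\sum_{i\text{ sent to }\kappa_0}Y_i^*\Big),\qquad L_k=\frac{C+3b}{\delta\lambda}.$$
For $B=1,\ldots,n$, compute $V_{\lfloor n/B\rfloor}$ on $B$ disjoint blocks. Let $I_B$ be the closed interval of radius $L_k\sqrt{2B}\,r_n$ around the median of these values. Take the smallest $B$ for which $I_B\cap\cdots\cap I_n$ is nonempty, and let $\hat\mu_{t,k}$ be the midpoint of that intersection.

**Step 5: selection.** Let $\hat k_t$ be the first $k\le n$ whose test accepts, with $\hat k_t=n$ if there is none. Let $\tilde\mu_t$ be the estimator, consistent throughout $\mathcal D$, described at the start of the Appendix. Project $\hat\mu_{t,\hat k_t}$ onto $[\tilde\mu_t-1/\hat k_t,\ \tilde\mu_t+1/\hat k_t]$ to obtain $\hat\mu_t$. The estimator and confidence interval are
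$$\hat\Delta=\hat\mu_1-\hat\mu_0,\qquad \hat\Delta\pm2(\hat L_1+\hat L_0)\sqrt{2B_\alpha}\,r_n,\tag{3}$$
where $\hat L_t$ is the constant of the certificate selected for arm $t$, and $B_\alpha=\lceil8\log(18/\alpha)\rceil$.

## 3. Multiple robustness and asymptotic theory

Theorem 1 characterizes when a list of models can be combined at a given rate. Theorem 2 treats efficiency.

### 3.1. Multiple robustness

**Theorem 1.** *Let $\mathcal W_1,\mathcal W_2,\ldots$ be propensity or outcome models, and let $r$ be a rate, as defined in Section 2. The following are equivalent.*

*(i) Each $\mathcal W_j$ is estimable at rate $r$.*

*(ii) One estimator has error $O_P(r_n)$ at every $P\in\mathcal D$ at which at least one $\mathcal W_j$ is correct.*

*Under (i), the estimator $\hat\Delta$ in (3) is consistent at every $P\in\mathcal D$. If each arm has a correct model, possibly a different one, then $\hat\Delta-\Delta=O_P(r_n)$. In that case the interval in (3) has length $O_P(r_n)$ and asymptotic coverage at least $1-\alpha$.*

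The models need not be closed, convex, finite dimensional or testable. The estimator looks only for a valid certificate and does not have to identify a correct model.

For example, given an estimator $S$, let $\mathcal W(S)$ be the set of laws of $(X,T)$ under which $S$ is root-$n$ consistent for every outcome law allowed in $\mathcal D$. Only countably many estimators have a finite description in a given language. By Theorem 1, a single estimator is root-$n$ consistent on every propensity model on which any of them is.

The proof also shows that a pointwise rate on a working model is uniform on countably many pieces. This resembles the decomposition of nonuniformly learnable classes in Benedek and Itai (1994).

**Corollary 1.** *Suppose a working model is estimable at rate $r$. The laws in $\mathcal D$ at which it is correct are covered by countably many sets $\mathcal E_i$, with estimators $\hat\Delta_i$ and constants $M_i$, such that for all integers $1\le B\le n$,*
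$$\sup_{P\in\mathcal E_i}\Pr\{|\hat\Delta_i-\Delta|>M_i\sqrt B\,r_n\}\le18e^{-B/8}.$$

Models with different rates can share a list.

**Corollary 2.** *Suppose each $\mathcal W_j$ is estimable at its own rate $r^{(j)}$, and let $\omega_n\to\infty$ arbitrarily slowly. One estimator has error $O_P(\omega_nr_n^{(j)})$ for every $P\in\mathcal D$ and every $\mathcal W_j$ correct at $P$. The factor $\omega_n$ is absent if $r_n^{(j)}=n^{-1/2}$.*

### 3.2. Asymptotic theory

Let $\mathbb P_n$ denote the sample average, and define
$$\psi_P=m^1-m^0+\frac{T(Y-m^1)}{\pi}-\frac{(1-T)(Y-m^0)}{1-\pi}.$$
Its mean is $\Delta$, and its variance $\sigma_{se}^2$ is the efficiency bound in Wang (2019, Theorem 3). Put
$$d_n(S,P)=E\min\{1,\sqrt n\,|S_n-\mathbb P_n\psi_P|\}.$$
We call $S$ *efficient* at $P$ if $d_n(S,P)\to0$. This implies that $\sqrt n(S_n-\Delta)$ converges in law to $N(0,\sigma^2_{se})$.

A *continuous family* is a set $\{f_\gamma:\gamma\in\Gamma\}$ of Borel functions, where $\Gamma$ is a $\sigma$-compact metric space and $f_\gamma(x)$ is continuous in $\gamma$ for each $x$. A working model is *continuously parametrized* if it states only that $\pi$, or that each $m^t$, belongs to a given continuous family.

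**Theorem 2.** *Let $\mathcal W_1,\mathcal W_2,\ldots$ be working models with estimators $S_1,S_2,\ldots$.*

*(a) Suppose each $S_j$ is efficient at every $P\in\mathcal D$ at which $\mathcal W_j$ is correct. For each $\eta\in(0,1)$ there is an estimator $\hat\Delta_\eta$ with $\limsup_nd_n(\hat\Delta_\eta,P)\le\eta$ at every $P\in\mathcal D$ at which some model is correct.*

*(b) Suppose the models are continuously parametrized. One estimator is efficient at every $P\in\mathcal D$ at which some model is correct and $S_j$ is efficient for each correct $\mathcal W_j$.*

Part (b) follows from consistent model selection, which need not be available in part (a). It yields efficiency for parametric lists with one correct model, where Wang (2019) requires two.

**Corollary 3.** *Take countably many continuously parametrized models, each with a method for fitting its modelled functions. One estimator is efficient at every $P\in\mathcal D$ at which some model is correct and the fits from each correct model have $L_2(P_X)$ error $O_P(n^{-1/2})$.*

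## 4. Limits of multiple robustness

Theorem 1 is not an instance of a general rule for combining estimators. It depends on each model leaving one factor of the likelihood free enough for placebo experiments.

**Theorem 3.** *Let $d=1$.*

*(a) Let $\mathcal W$ be the propensity model in which $X$ is uniform on $[0,1]$ and $\pi$ is a step function on finitely many dyadic intervals. It is estimable at rate $n^{-1/2}$. Let $S$ be any estimator that is consistent at every $P\in\mathcal D$ at which $\mathcal W$ is correct. For every positive sequence $r_n\to0$, there is $P\in\mathcal D$ with $m^1=m^0$ at which $S_n-\Delta$ is not $O_P(r_n)$.*

*(b) Let $\mathcal Y=[0,1]$. There are two propensity models, both restricting the covariate law, such that each has an estimator efficient wherever that model is correct, but no estimator is efficient wherever at least one is correct.*

The model $m^1=m^0$ has the error-free estimator $0$. Part (a) thus exhibits two root-$n$ models whose union admits no rate, so Theorem 1 cannot be extended to all outcome models that link the arms. It also shows that no rate is attainable throughout $\mathcal D$. Each model specifying $\pi$ completely is estimable at rate $n^{-1/2}$, and these models cover $\mathcal D$. Hence countability cannot be dropped either. Part (b) shows that Theorem 2(a) is false for $\eta=0$ when $\mathcal Y=[0,1]$.

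## 5. Discussion

For the models considered here, the existence of a multiply robust estimator at a given pointwise rate reduces to the same question for each model alone. Any new result that covers a single working model therefore extends to countable lists.

The sample size at which the selection settles depends on $P$. We claim no uniformity over the union of the models, so the results do not imply finite-sample bounds such as those of Gu (2026). The tests range over infinitely many placebos, and we offer no practical algorithm or numerical study. We also do not know whether Theorem 2(a) holds with $\eta=0$ when the models leave the covariate law unrestricted, or when $\mathcal Y=\mathbb R$.

## References

Advani, A., T. Kitagawa, and T. Słoczyński. 2019. Mostly harmless simulations? Using Monte Carlo studies for estimator selection. *Journal of Applied Econometrics* 34:893–910.

Benedek, G. M., and A. Itai. 1994. Nonuniform learnability. *Journal of Computer and System Sciences* 48:311–23.

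Benkeser, D., M. Carone, M. J. van der Laan, and P. B. Gilbert. 2017. Doubly robust nonparametric inference on the average treatment effect. *Biometrika* 104:863–80.

Chan, K. C. G., and S. C. P. Yam. 2014. Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science* 29:380–96.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21:C1–68.

Cui, Y., and E. J. Tchetgen Tchetgen. 2024. Selective machine learning of doubly robust functionals. *Biometrika* 111:517–35.

Dembo, A., and Y. Peres. 1994. A topological criterion for hypothesis testing. *Annals of Statistics* 22:106–17.

Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira. 2016. Sub-Gaussian mean estimators. *Annals of Statistics* 44:2695–725.

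Gu, Y. 2026. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai, and J. Fan. 2026. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk. 2002. *A distribution-free theory of nonparametric regression*. New York: Springer.

Han, P., and L. Wang. 2013. Estimation with missing data: beyond double robustness. *Biometrika* 100:417–30.

Hirshberg, D. A., and S. Wager. 2021. Augmented minimax linear estimation. *Annals of Statistics* 49:3206–27.

Hu, H., and D. Simchi-Levi. 2026. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Huber, M., M. Lechner, and C. Wunsch. 2013. The performance of estimators based on the propensity score. *Journal of Econometrics* 175:1–21.

Ritov, Y., and P. J. Bickel. 1990. Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18:925–38.

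Robins, J. M., L. Li, E. Tchetgen, and A. van der Vaart. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2:335–421.

Robins, J. M., and Y. Ritov. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16:285–319.

Robins, J. M., A. Rotnitzky, and L. P. Zhao. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89:846–66.

Schuler, A., K. Jung, R. Tibshirani, T. Hastie, and N. Shah. 2017. Synth-validation: selecting the best causal inference method for a given dataset. arXiv:1711.00083.

Stone, C. J. 1977. Consistent nonparametric regression. *Annals of Statistics* 5:595–620.

van der Laan, L., A. Luedtke, and M. Carone. 2024. Doubly robust inference via calibration. arXiv:2411.02771.

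Wang, L. 2019. Multiple robustness estimation in causal inference. *Communications in Statistics – Theory and Methods* 48:5701–18.

Wang, Y., and R. D. Shah. 2024. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* 52:1978–2003.

## Appendix

We use the following published result. If $EY^2<\infty$, the regression estimate that averages responses over a ball of radius $h_n$, with $h_n\to0$ and $nh_n^d\to\infty$, has expected squared $L_2(P_X)$ error tending to zero (Györfi et al. 2002, Theorem 5.1). Apply it to $T$, and to $Y$ within each arm. By overlap, this gives $L_2(P_X)$-consistent *kernel fits* of $\pi,m^1,m^0$ throughout $\mathcal D$. Fitting $m^t$ on half of the sample and averaging the fit over the other half gives $\tilde\mu_t$.

Call $F\subset\mathcal D$ *closed* if
$$F=\{P:(E_Pg_1,E_Pg_2,\ldots)\in G\}$$
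for some $G\subset\mathbb R^{\mathbb N}$ closed in the product topology. Here each $g_i$ is a Borel function of $N_i<\infty$ independent observations, with $|g_i|\le c_i(1+|y|)$, where $y$ is the outcome in its first argument. Merging the lists of statistics shows that finite unions and countable intersections of closed sets are closed.

**Lemma 1.** *Every closed set $F$ has a test whose acceptance probability tends to $1(P\in F)$ at each $P\in\mathcal D$.*

*Proof.* Rescale so that $c_i=1$. Let $J_n$ be the largest $J\le\log n$ with $N_1,\ldots,N_J\le\log n$, so that $J_n\to\infty$. For $i\le J_n$, let $\hat g_i$ be the average of $g_i$ over $\lfloor n/N_i\rfloor$ disjoint blocks. By Chebyshev's inequality,
$$\Pr\Big\{\max_{i\le J_n}|\hat g_i-E_Pg_i|\ge n^{-1/4}\Big\}=O(n^{-1/2}\log^2n).$$
Accept if some $z\in G$ has $|z_i-\hat g_i|<n^{-1/4}$ for all $i\le J_n$. This is an open, hence measurable, condition on the averages.

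If $P\in F$, the test accepts with probability tending to one. If $P\notin F$, there are $J$ and $\rho>0$ such that every $z\in G$ differs from $(E_Pg_i)_i$ by at least $\rho$ in one of the first $J$ coordinates. The test then rejects with probability tending to one. $\square$

In Lemmas 2–4, the arm $t$ is fixed and outcomes have been rounded. Let $H_P$ be the law of a full record that equals $(X,R,Y_t)$ with probability $\lambda$ and is blank otherwise. Under (1),
$$EY_t^2\le b\,E(RY^2)\le b^2.$$
We use total variation (TV) distance between laws. Each $e_{j,C,N}$ is $N$-Lipschitz in this distance.

**Lemma 2.** *Fix $j$ and $b$, and let $P$ satisfy (1). Let $\mathcal C$ be the TV closure of $\{\kappa P:\kappa\text{ admissible}\}$. Then $\mathcal C$ is complete, convex and contains $H_P$. If $\mathcal W_j$ is correct for arm $t$ at $P$, then for every $H\in\mathcal C$ there is an integer $C$ with $\sup_Ne_{j,C,N}(H)\le1/8$.*

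*Proof.* The space of probability measures is complete in TV, so $\mathcal C$ is complete. We identify $\mathcal C$ in the two cases.

*Propensity model.* Consider all laws with the same $(X,R)$ marginal as $P$, with $Y^*\in\mathcal Y\cap\mathbb Z$, $Y^*\perp\!\!\!\perp R\mid X$ and $EY^{*2}\le b^2$. The law of $R$ given $X$ is fixed. This set is therefore affinely isometric to the set of laws of $(X,Y^*)$ with marginal $P_X$ and $EY^{*2}\le b^2$, which is convex and closed. It contains $H_P$ and all admissible $\kappa P$.

To see that the latter are dense, take any member. Replace $Y^*$ by $0$ when $|Y^*|$ exceeds a large threshold, and also independently with a small positive probability. The new law is close to the old one, has bounded outcomes, and has second moment strictly below $b^2$. Now approximate its finitely many conditional probabilities in $L_1(P_X)$ by a simple rational probability vector. A close enough approximation is admissible. Hence the set equals $\mathcal C$.

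*Outcome model.* Put $p(x)=\Pr(R=1\mid X=x)$. Consider the laws $H_{u,v}$ obtained as in Step 2 from all Borel maps $(u,v)$ into the compact convex polygon $\Theta_b$. The map $(u,v)\mapsto H_{u,v}$ is affine, and TV distance is equivalent to the $L_1(p\,dP_X)$ distance between the pairs. These laws thus form a closed convex set, in which the simple rational pairs are dense. Hence this set equals $\mathcal C$. The choice $u=1/b$, $v=(1-p)/(bp)$ lies in $\Theta_b$ by (1), and gives $H_P$.

Condition $H_{u,v}$ on a nonblank record. The covariate density relative to $P_X$ is then proportional to $(u+v)p\in[b^{-2},1]$. The probability of $R=1$ given $X$ is $u/(u+v)\in[1/b,1-1/b]$. Moreover, $Y^*\perp\!\!\!\perp R\mid X$, $E(Y^*\mid X)=m^t(X)$ and $EY^{*2}<\infty$.

*The last assertion.* In both cases, if $\mathcal W_j$ is correct for arm $t$ at $P$, it remains so at the nonblank part of every $H\in\mathcal C$. Under that law, the sequence $|S^t_{j,l}-\bar Y_l^*|/r_l$, $l\ge1$, is tight, because $r_l\ge l^{-1/2}$. Given $N'=l\ge1$, the difference $A_{j,N}-\bar Y^*_N$ is distributed as $(l/N)(S^t_{j,l}-\bar Y^*_l)$. It is zero if $N'=0$. Since $(l/N)r_l\le r_N$, the assertion follows. $\square$

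**Lemma 3.** *Each $F_k$ is closed. If some model is correct for arm $t$ at $P\in\mathcal D$, then $P\in F_k$ for some $k$.*

*Proof.* Condition (1) is equivalent to the countably many inequalities
$$E\{(T-1/b)1_A(X)\}\ge0,\quad E\{(1-1/b-T)1_A(X)\}\ge0,\quad E\{R\min(Y^2,c)\}\le b,$$
for $A\in\mathfrak A$ and $c\in\mathbb N$. After integrating out the auxiliary randomness, the left side of (2) is the expectation of a bounded function of $N$ observations. Inadmissibility of $\kappa$ means that a bounded function of $X$ has mean at least $b^2$. So for each pair $(N,\kappa)$, the condition "$\kappa$ is inadmissible or (2) holds" defines a closed set. Thus $F_k$ is closed.

Now let $\mathcal W_j$ be correct for arm $t$, and choose $b$ satisfying (1). By Lemma 2, the TV-closed sets
$$\{H\in\mathcal C:\sup_Ne_{j,C,N}(H)\le1/8\},\qquad C=1,2,\ldots,$$
cover the complete space $\mathcal C$. By Baire's theorem, one of them has nonempty interior in $\mathcal C$. By density, it contains a ball of $\mathcal C$ with some radius $\rho\in(0,1)$, centred at an admissible $\kappa_0P$. Take a rational $\delta\in(0,\rho)$. For each admissible $\kappa$, the law $(1-\delta)\kappa_0P+\delta\kappa P$ belongs to $\mathcal C$ and is within $\delta$ of $\kappa_0P$. This proves (2). $\square$

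**Lemma 4.** *If $P\in F_k$, whether or not any model is correct, then for all integers $1\le B\le n$,*
$$\Pr\{|\hat\mu_{t,k}-\mu_t|>2L_k\sqrt{2B}\,r_n\}\le9e^{-B/8}.$$

*Proof.* By Lemma 2, $H_P$ is a TV limit of admissible laws $\kappa P$. Passing to the limit in (2) gives
$$e_{j,C,N}\{(1-\delta)\kappa_0P+\delta H_P\}\le1/8.\tag{4}$$
In Step 4, let $\xi_i$ indicate that the real record of unit $i$ is kept, and assign to such a unit $Y_i^*=Y_{t,i}$, observed or not. The full records are then independent with the mixture law in (4), and
$$V_N-\mu_t=\frac{A_{j,N}-\bar Y^*_N}{\delta\lambda}+\Big(\frac1{N\delta\lambda}\sum_{i=1}^N\xi_iY_{t,i}-\mu_t\Big).$$
The second term has mean zero and variance at most $b^2/(N\delta\lambda)$. Its absolute value exceeds $3br_N/(\delta\lambda)$ with probability at most $1/9$. Together with (4), this gives
$$\Pr(|V_N-\mu_t|>L_kr_N)\le1/4.$$

Since $\lfloor n/B\rfloor\ge n/(2B)$, we have $r_{\lfloor n/B\rfloor}\le\sqrt{2B}\,r_n$. Thus $\mu_t\notin I_B$ requires at least half of the $B$ blocks to fail. By Hoeffding's inequality, this has probability at most $e^{-B/8}$.

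Outside an event of probability $\sum_{B'\ge B}e^{-B'/8}\le9e^{-B/8}$, all of $I_B,\ldots,I_n$ contain $\mu_t$. Their intersection is then nonempty, so $\hat\mu_{t,k}$ also lies in $I_B$. $\square$

**Proof of Theorem 1:** Clearly (ii) implies (i). Assume (i), and fix $P$ and $t$.

Suppose $P$ belongs to some $F_k$, and let $k^*$ be the smallest such index. Lemma 1, applied to $F_1,\ldots,F_{k^*}$, gives $\Pr(\hat k_t=k^*)\to1$. By Lemma 4, $\hat\mu_{t,k^*}-\mu_t=O_P(r_n)$. Since $\tilde\mu_t$ is consistent, the projection in Step 5 is inactive with probability tending to one. Hence
$$\Pr(\hat\mu_t=\hat\mu_{t,k^*},\ \hat L_t=L_{k^*})\to1.$$
By Lemma 3, this case applies whenever some model is correct for arm $t$. The rate, length and coverage statements follow from Lemma 4 and a union bound over the two arms.

If $P$ belongs to no $F_k$, Lemma 1 gives $\hat k_t\to\infty$ in probability. Then $|\hat\mu_t-\tilde\mu_t|\le1/\hat k_t$ shows that $\hat\mu_t$ is consistent in this case too. $\square$

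**Proof of Corollary 1:** For each pair of certificates, one for each arm, take the set of laws whose rounded version satisfies both. These sets cover the model by Lemma 3, and Lemma 4 gives the bound. $\square$

**Proof of Corollary 2:** Build each certificate $k$ with the rate $r^{(j)}$ of its own model, and put $K_k=[\hat\mu_{t,k}\pm\omega_nr_n^{(j)}]$. Start with $K=\mathbb R$ and scan the accepted certificates $k\le n$ in order. If the rate of certificate $k$ is $n^{-1/2}$, stop and output the projection of $\hat\mu_{t,k}$ onto $K$. Otherwise replace $K$ by $K\cap K_k$, provided this is nonempty. If the scan never stops, output the point of $K$ nearest zero.

Let $\mathcal W_j$ be correct. The proof of Lemma 3 gives a certificate $k$ of model $j$ with $P\in F_k$. With probability tending to one, tests $1,\ldots,k$ are all right, and $\mu_t\in K_l$ for every $l\le k$ with $P\in F_l$.

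Work on this event. If the scan stops at some $l\le k$, it projects onto an interval containing $\mu_t$. The error is then at most $|\hat\mu_{t,l}-\mu_t|=O_P(n^{-1/2})$. This must happen if $r_n^{(j)}=n^{-1/2}$. Otherwise both the output and $\mu_t$ lie in $K_k$. Subtracting the estimates for the two arms completes the proof. $\square$

**Proof of Theorem 2:** (a) Let $\ell=\lfloor\sqrt n\rfloor$. From the first $\ell$ observations, compute the estimator $\tilde\Delta$ of Theorem 1 for the root-$n$ rate. Then $\tilde\Delta-\Delta=O_P(\ell^{-1/2})$.

From the same observations, construct $\hat\psi$ by inserting the kernel fits into $\psi_P$, with $\hat\pi$ clipped to $[1/\hat b,1-1/\hat b]$. Here $\hat b$ is the first $b\in\{3,\ldots,\ell\}$ for which the test of the closed condition $1/b\le\pi\le1-1/b$ accepts, and $\hat b=3$ if none does. With probability tending to one, $\hat b$ equals a fixed valid bound. It follows that $\|\hat\psi-\psi_P\|_{L_2(P)}=o_P(1)$. For the terms containing $Y-m^t$, this uses dominated convergence: the errors in the inverse weights are bounded and tend to zero in measure.

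Let $\bar\psi$ be the mean of $\hat\psi$ over the next $\ell$ observations. For $N\le\sqrt\ell$, divide these observations into $\lfloor\ell/N\rfloor$ blocks of size $N$. Let $\hat d_{j,N}$ be the average over blocks of
$$\min\{1,\sqrt N\,|S_{j,N}-\mathbb P_N\hat\psi+\bar\psi-\tilde\Delta|\}.$$
Replacing $\bar\psi-\tilde\Delta$ by $P\hat\psi-\Delta$ changes this by $O_P(\ell^{-1/4})$, uniformly in $j$ and $N$. After the replacement, the block values are conditionally independent and lie in $[0,1]$. Their conditional mean differs from $d_N(S_j,P)$ by at most
$$E\{\sqrt N\,|(\mathbb P_N-P)(\hat\psi-\psi_P)|\mid\hat\psi\}\le\|\hat\psi-\psi_P\|_{L_2(P)}.$$
There are at least $\lfloor\sqrt\ell\rfloor$ blocks. Hoeffding's inequality and a union bound give
$$\max|\hat d_{j,N}-d_N(S_j,P)|=o_P(1),\tag{5}$$
where the maximum is over $N\le\sqrt\ell$ and any $\ell$ prescribed values of $j$.

Enumerate the pairs $(j,N_0)$ of positive integers. Among the first $\ell$ pairs, choose the first with $\hat d_{j,N}\le\eta/2$ for all $N_0\le N\le\sqrt\ell$. Choose the first pair if none qualifies.

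A correct model supplies a pair with $\sup_{N\ge N_0}d_N(S_j,P)\le\eta/4$. By (5), this pair qualifies with probability tending to one. Each of the finitely many earlier pairs with $\sup_{N\ge N_0}d_N(S_j,P)>\eta$ fails with probability tending to one. So, with probability tending to one, the chosen pair lies in a fixed finite set of pairs for which this supremum is at most $\eta$.

Let $\hat\Delta_\eta$ be the chosen $S_j$ applied to the remaining $n-2\ell$ observations, which are independent of the choice. Their average of $\psi_P$ differs from $\mathbb P_n\psi_P$ by $o_P(n^{-1/2})$, and $n/(n-2\ell)\to1$. This proves (a).

(b) First let $\Gamma$ be compact. For a closed ball $U\subset\Gamma$, let $f_U^-$ and $f_U^+$ be the pointwise minimum and maximum of $f_\gamma$ over $U$. They are finite, and they are Borel by separability. The condition $m^t\le f_U^+$ almost surely is equivalent to
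$$E\big[1(T=t)\{Y-f^+_U(X)\}1\{X\in A,\ |f_U^+(X)|\le c\}\big]\le0\quad(A\in\mathfrak A,\ c\in\mathbb N).$$
It therefore defines a closed set, and so does $m^t\ge f_U^-$. Let $\mathcal U_l$ be a finite cover of $\Gamma$ by closed balls of radius $1/l$. Then
$$\{P:m^t=f_\gamma\text{ a.s. for some }\gamma\}=\bigcap_l\bigcup_{U\in\mathcal U_l}\{P:f_U^-\le m^t\le f_U^+\text{ a.s.}\}.$$
For the inclusion from right to left, take a convergent subsequence of the centres of the balls and use continuity in $\gamma$. The left side is therefore closed. The same argument applies to $\pi$, using $T-f^\pm_U(X)$.

By $\sigma$-compactness, each working model is a countable union of closed sets. Enumerate all these sets, select the first accepted one among the first $n$, and use the estimator of its model. Use $S_1$ if none is accepted. By Lemma 1, with probability tending to one the selection equals one fixed correct model. This proves (b). $\square$

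**Proof of Corollary 3:** Let $S_j$ be the two-fold cross-fitted AIPW estimator (Chernozhukov et al. 2018). Use the fit from $\mathcal W_j$ for the functions that it models and the kernel fit for the rest, with the propensity clipped as above. If $\mathcal W_j$ is correct, then $\|\hat\psi-\psi_P\|_2=o_P(1)$. On each fold, the centred average of $\hat\psi-\psi_P$ is therefore $o_P(n^{-1/2})$. The conditional bias is at most
$$\hat b\,\|\hat\pi-\pi\|_2\,(\|\hat m^1-m^1\|_2+\|\hat m^0-m^0\|_2)=o_P(n^{-1/2}).$$
So $S_j$ is efficient at $P$, and Theorem 2(b) applies. $\square$

**Proof of Theorem 3:** Both lower bounds use random signs on a fine partition, a device of Ritov and Bickel (1990) and Robins and Ritov (1997).

(a) For a fixed dyadic partition, stratification is root-$n$ consistent. Theorem 1 then shows that $\mathcal W$ is estimable at rate $n^{-1/2}$.

Let $s_k=2^{-k-3}$ and $c_k=\sum_{i\ge k}s_i^2$. We construct laws $P_k$ with uniform $X$, binary $Y$ and $m_k^1=m_k^0+c_k$, starting from $\pi_1=m_1^0=1/2$. Given a function $\sigma$ with values $\pm1$, constant on each of $D$ equal dyadic intervals, put
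$$\pi_{k+1}=\pi_k+s_k\pi_k(1-\pi_k)\sigma,\qquad m^0_{k+1}=m^0_k+s_k\sigma+s_k^2\pi_k.$$
Then $m^1_{k+1}=m^1_k+s_k\sigma-s_k^2(1-\pi_k)$. All these functions stay in $[1/4,3/4]$, and $\mathcal W$ is correct at every $P_k$.

Let the $D$ signs be independent and uniform. The averages of $\pi_{k+1}$, $\pi_{k+1}m^1_{k+1}$ and $(1-\pi_{k+1})m^0_{k+1}$ over the signs are $\pi_k$, $\pi_km_k^1$ and $(1-\pi_k)m_k^0$. So the mixture of the laws $P_{k+1}^n$ agrees with $P_k^n$ on the event that no two covariates share an interval. The two are therefore within $n^2/D$ in TV.

Write $E_i=\{S_{n_i}\le c_i/2\}$. We choose increasing $n_k$ with $r_{n_k}\le c_k/(2k)$, and choose the signs, so that
$$\sum_{i\le k}P_k(E_i)\le\tfrac12-2^{-k-1}.$$
Consistency at $P_1$ starts the induction. Given stage $k$, take $D$ so large that, by averaging, some $\sigma$ increases this sum by at most $2^{-k-3}$ when $P_{k+1}$ replaces $P_k$. Then use consistency at $P_{k+1}$ to choose $n_{k+1}$ with $P_{k+1}(E_{k+1})\le2^{-k-3}$.

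The functions converge uniformly, so $P_k$ converges in TV to some $P\in\mathcal D$ with $m^1=m^0$. Hence $\Delta=0$ and $P(E_k)\le1/2$ for all $k$. This gives $P(S_{n_k}>kr_{n_k})\ge1/2$ for all $k$, which proves (a).

(b) *The models.* Let $n_k=2^{10^k}$ and $w_k=n_k^{-1/2}$. For each $k\ge1$ and $1\le i\le k$, reserve a set of $D_{k,i}=\lceil n_k/i^2\rceil$ points, with all these sets disjoint. Given a sequence $i_k\le k$, spread mass $w_k$ uniformly over the set indexed by $(k,i_k)$, and call this set block $k$. Put the remaining mass at one extra point, where $\pi=1/2$.

Each block is required to be either *flat*, meaning $\pi=1/2$ on it, or *split*, meaning $\pi\in\{1/3,2/3\}$ at each of its points. Model $\mathcal W_1$ requires in addition that $i_k\to\infty$. Model $\mathcal W_2$ requires instead that only finitely many blocks are split.

*Each model has an efficient estimator.* For large $n$, let $k$ be the largest index with $n_k\le n^4$. Later blocks have total mass at most $2n^{-2}$. The earlier blocks and the extra point contain at most $2n^{0.4}$ points. On these points, use cross-fitted AIPW with sample means at each point, clipping $\hat\pi$ to $[1/3,2/3]$ and setting empty means to zero. The squared $L_2$ errors are $O_P(n^{-0.6})$. This reproduces the contribution of these points to $\mathbb P_n\psi_P$ up to $o_P(n^{-1/2})$.

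Since $\psi_P$ is bounded and $w_k\to0$, the rest of $\mathbb P_n\psi_P$ equals $\theta+o_P(n^{-1/2})$, where
$$\theta=E\{(m^1-m^0)(X)1(X\in\text{block }k)\}.$$
It remains to estimate $\theta$ with error $o_P(n^{-1/2})$. Write $w=w_k$, $i=i_k$ and $D=D_{k,i}$. If block $k$ is flat, then $\mathbb P_n\{2(2T-1)Y1(X\in\text{block }k)\}$ is unbiased for $\theta$ with variance $O(w/n)$. This settles $\mathcal W_2$.

Under $\mathcal W_1$, any observation in block $k$ reveals $i$. Estimate $\theta$ by zero if there is no such observation, or if $n<n_k/\sqrt i$. When $n<n_k/\sqrt i$, the error is at most $w\le i^{-1/4}n^{-1/2}$.

Suppose instead that $n\ge n_k/\sqrt i$. Then $nw\to\infty$, so the block is observed with probability tending to one. For bounded $g$ and $h$, let $U(g,h)$ be the second-order U-statistic, of the kind used by Robins et al. (2008), with kernel
$$(D/w)\,1(X=X'\in\text{block }k)\,g(O)h(O').$$
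Its mean is $E\{E(g\mid X)E(h\mid X)1(X\in\text{block }k)\}$. The kernel has second moment $O(D)$, and its conditional means given one argument have second moment $O(w)$. Its variance is therefore $O(w/n+D/n^2)$. Since $D/n\le2i^{-3/2}$ and $D/(nw)^2\le2/i$, this variance is both $o(1/n)$ and $o(w^2)$.

The mean of $U(T-\frac12,T-\frac12)$ is $0$ on a flat block and $w/36$ on a split block. Thresholding at $w/72$ thus identifies the type with probability tending to one. On a flat block, use the estimator above. On a split block $\pi(1-\pi)=2/9$, so
$$\tfrac92\{U(TY,1-T)-U((1-T)Y,T)\}$$
is unbiased for $\theta$ with variance $o(1/n)$. This settles $\mathcal W_1$.

*No estimator is efficient on both.* Suppose $S$ is. Let control outcomes be zero and treated outcomes be Bernoulli. Take $m^1=7/12$ wherever $\pi=1/2$. On a split block, take $\pi=1/2+\sigma_x/6$ and $m^1=1/2+\sigma_x/4$ at the point $x$, with signs $\sigma_x$. For a uniform sign, the average of $\pi m^1$ is $7/24$. So the averaged law of one observation is the same as on a flat block.

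Put $k_0=0$. At stage $i\ge1$ we have a law $P_i$ whose blocks $k>k_{i-1}$ are all flat with $i_k=i$. Model $\mathcal W_2$ is correct at $P_i$. For $k>k_{i-1}$ and $n=n_k$, obtain $Q_\sigma$ from $P_i$ by splitting block $k$. Let $\bar Q$ be the mixture of $Q_\sigma^n$ over independent uniform signs.

Let $Z$ count the observations in block $k$ that share their point with another observation. Under all these laws, $EZ\le n^2w_k^2/D_{k,i}\le i^2$. The likelihood ratio $d\bar Q/dP_i^n$ factorizes over the points. A point observed once contributes $1$, and each other observation in the block contributes a factor of at most $2$. The ratio is thus at most $2^Z$, and for every event $E$ and every $M>0$,
$$\bar Q(E)\le2^MP_i^n(E)+i^2/M.$$
Efficiency at $P_i$ now implies that $\sqrt n(S_n-\mathbb P_n\psi_{P_i})\to0$ in $\bar Q$-probability as $k\to\infty$.

The function $\psi_{P_i}-\psi_{Q_\sigma}$ is bounded and vanishes off block $k$. Under $Q_\sigma$, its conditional mean at a point $x$ of that block is
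$$(7/12+2\sigma_x/9)-(1/2+\sigma_x/4)=1/12-\sigma_x/36.$$
Its sample average has variance $O(w_k/n)$. The average sign tends to zero in probability, and $\sqrt n\,w_k=1$. Hence, jointly over signs and data, $\sqrt n(S_n-\mathbb P_n\psi_{Q_\sigma})\to1/12$ in probability. We can therefore fix $k=k_i$ and $\sigma$ such that
$$Q_\sigma^n\{\sqrt n\,|S_n-\mathbb P_n\psi_{Q_\sigma}|>1/24\}\ge3/4,\qquad n=n_{k_i}.$$
Define $P_{i+1}$ from $Q_\sigma$ by setting $i_k=i+1$ for all $k>k_i$.

Each block is eventually fixed, and the limiting law $P$ has $i_k\to\infty$. Thus $\mathcal W_1$ is correct at $P$. The law $P$ and the function $\psi_P$ agree with the stage-$i$ law $Q_\sigma$ and with $\psi_{Q_\sigma}$ outside blocks of total mass at most $2n_{k_i}^{-5}$. Consequently,
$$P^n\{\sqrt n\,|S_n-\mathbb P_n\psi_P|>1/24\}\ge1/2$$
for every $n=n_{k_i}$. This contradicts efficiency at $P$. $\square$
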